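# A MINIMAX THEORY OF DIRECTIONAL NOISE AND HESSIAN FEEDBACK IN LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaged SGD for least squares behaves as if its label-noise covariance $\Sigma$ were inflated by a feedback term $\eta\operatorname{tr}(\Sigma)H$, where $H$ is the feature covariance. We determine which part of this noise every estimator must pay for. The operators $H$ and $\Sigma$ and the source ellipsoid are arbitrary and need not commute. Up to logarithmic factors in the sample size, the minimax risk is the largest $\operatorname{tr}(HC)$ over error covariances $C$ that fit the source and satisfy $nHCH\preceq\Sigma+\operatorname{tr}(HC)H$, after very loud directions have been capped. Feedback is therefore unavoidable, at the scale of the risk itself, and it can determine the minimax exponent. A one-pass clipped gradient method attains the bound. Under a small-ball condition on pairs of directions, the feedback term changes sign. The minimax risk is then, up to constants, the noiseless risk plus the value of the same program with $\Sigma-\operatorname{tr}(HC)H$. For power-law spectra we obtain the minimax exponents and identify regimes where every stepsize schedule, momentum rule and averaging rule loses a polynomial factor.

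## 1 INTRODUCTION

Stochastic gradient methods for least squares are usually compared with one of two benchmarks. Let $H=\mathbb E[xx^\top]$ and $\Sigma=\mathbb E[\varepsilon^2xx^\top]$, where $\varepsilon$ is the residual of the best linear predictor. In fixed dimension the benchmark is $\operatorname{tr}(H^{-1}\Sigma)/n$ (Polyak & Juditsky, 1992; Jain et al., 2018). In overparameterized problems it is the minimax rate under $\Sigma\preceq\sigma_{\rm rel}^2H$ (Dieuleveut & Bach, 2016). The first benchmark keeps the direction of the noise but needs a large sample. The second allows any dimension but reduces the noise to one number.

Anonymous (2027) analyzes averaged SGD without either restriction. After a warmup, its variance is comparable to a spectral filter applied to $\Sigma+\eta\operatorname{tr}(\Sigma)H$. The second term is created by sampled Hessians acting on earlier errors. For $\lambda_i=i^{-p}$ and $\Sigma_{ii}=i^{-q}$, the resulting exponent is $\min\{(q-1)/p,\,1-1/p\}$. These bounds are sharp for that algorithm, and Remark 4.6 of that paper leaves open whether other estimators can do better. We address the general form of the problem:

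> *Given the feature covariance and the full noise covariance, what is the smallest prediction risk that any estimator can guarantee, and is Hessian feedback part of it?*

An error with covariance $C$ moves the mean gradient by a vector with covariance $HCH$. At such an error, $n$ stochastic gradients measure their mean with covariance about $(\Sigma+\operatorname{tr}(HC)H)/n$. This suggests that the error cannot be detected when

$$nHCH\preceq\Sigma+\operatorname{tr}(HC)H .$$

An estimator sees more than averaged gradients, so the suggestion is far from a proof. We show that it is correct for all estimators after one modification: the relative noise must be capped at $\sigma^4/\operatorname{tr}(HC)$, where $\sigma^2$ bounds $\mathbb E\varepsilon^2$.

The paper establishes four results.

- **The minimax risk under arbitrary directional noise.** Theorem 4.1 covers every $H$, $\Sigma$ and source ellipsoid under the fourth-moment comparisons used for SGD. The upper bound is attained in one pass.
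- **Feedback as an information-theoretic cost.** The lower bound contains the feedback term even when the covariate law is known. Proposition 4.3 gives problems whose exponent is set by this term.
- **A reversal of sign.** When every two directions are active together with constant probability, feedback helps the estimator. Theorem 5.2 characterizes the risk up to constants. Beyond the noiseless risk, it is at most of the order of the noise in the quietest direction.
- **The power-law phase diagram.** We compute the minimax exponents and compare them with a lower bound for all scalar-coefficient gradient methods.

## 2 PRELIMINARIES

### 2.1 Problem setting and assumptions

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$ with $\mathbb E[xx^\top]=H\succ0$. The dimension is arbitrary and enters none of our constants. Let $w^*$ minimize the population squared loss and put $\varepsilon=y-\langle x,w^*\rangle$. Then $\mathbb E[\varepsilon x]=0$, but $\mathbb E[\varepsilon\mid x]$ may be nonzero. Define

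$$\mathcal M(C)=\mathbb E[xx^\top Cxx^\top],\qquad \mathcal N(C)=\mathcal M(C)-HCH .$$

**Assumption 2.1 (Fourth-moment comparison).** For every $C\succeq0$,
$$\mathcal M(C)\preceq\psi\operatorname{tr}(HC)H,\qquad \mathcal N(C)\succeq\beta\operatorname{tr}(HC)H .$$

This is the covariate assumption of Anonymous (2027). We fix $\psi\ge20$ and $0\le\beta\le1/9$. These numerical restrictions only make room for our hard instances.

**Assumption 2.2 (Noise and source).** For given $\Sigma\succeq0$, $\sigma>0$ and $A\succeq0$,
$$\mathbb E[\varepsilon^2xx^\top]\preceq\Sigma,\qquad \mathbb E\varepsilon^2\le\sigma^2,\qquad H^{1/2}w^*\in\{A^{1/2}v:\|v\|\le1\}.$$

For example, $A=H$ gives $\|w^*\|\le1$. Let $\mathcal P$ be the class of distributions satisfying both assumptions, and set

$$\mathfrak R_n(\mathcal P)=\inf_{\hat w}\ \sup_{\mathcal P}\ \mathbb E\|\hat w-w^*\|_H^2 .$$

Estimators may use the parameters of the class.

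### 2.2 Whitened coordinates

Put $z=H^{-1/2}x$, $\theta=H^{1/2}w^*$ and $S=H^{-1/2}\Sigma H^{-1/2}$. The loss becomes $\|\hat\theta-\theta\|^2$, and $S$ is the relative-noise matrix. Write $z_v=\langle z,v\rangle$. The upper comparison is equivalent to $\mathbb Ez_v^4\le\psi\|v\|^4$, and it gives

$$\mathbb E\|Mz\|^2\|M'z\|^2\le\psi\|M\|_F^2\|M'\|_F^2\quad\text{for all matrices }M,M'. \tag{2.1}$$

Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $A$, with $a_i=0$ for $i>d$. Let $\Pi_k$ project onto the first $k$ eigenvectors. We set $\operatorname{tr}(A^{-1}P)=\infty$ unless the range of $P$ lies in that of $A$. Two scales recur:

$$\nu_t=a_{\lceil t\rceil}+a_1e^{-t},\qquad s=\min\{\lambda_{\min}(S),\sigma^2\}.$$

The first is the risk without label noise. The second is the quietest noise level. Constants $c>0$ and those in $\lesssim$ and $\asymp$ depend only on $\psi$, unless stated otherwise.

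## 3 HIDDEN COVARIANCES AND THE FILTERED STEP

**Definition 3.1 (Hidden covariance programs).** For $t>0$, let $T_t^\pm(P)=tP\mp\operatorname{tr}(P)I$. Define $\rho_t^\pm$ as the maximum of $\operatorname{tr}P$ over $P\succeq0$ satisfying

$$\operatorname{tr}(A^{-1}P)\le1,\qquad T_t^\pm(P)\preceq S,\qquad \operatorname{tr}(P)\,T_t^\pm(P)\preceq\sigma^4I . \tag{3.1}$$

With $P=H^{1/2}CH^{1/2}$, the second constraint reads $tHCH\preceq\Sigma\pm\operatorname{tr}(HC)H$. Feasibility is preserved when $P$ is multiplied by a number in $[0,1]$. For a fixed trace the constraints are linear matrix inequalities, so $\rho^\pm_t$ can be computed by bisection. Both values are nonincreasing in $t$ and at most $a_1$.

*Remark 3.2 (Two special values).* Let $t>d$. If only the second constraint binds, taking traces gives $\rho_t^+=\operatorname{tr}(H^{-1}\Sigma)/(t-d)$, the classical benchmark. If only the third binds, $\rho_t^+=\sigma^2\sqrt{d/(t-d)}$.

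We now turn the program into an algorithm. Fix a batch size $m$, put $t=m/(16\psi)$, and take any $\rho>\rho_t^+$. Set

$$\tau=\sigma^4/\rho,\qquad Q=(S\wedge\tau)+\rho I,$$

where $S\wedge\tau$ replaces each eigenvalue of $S$ by its minimum with $\tau$.

**Lemma 3.3 (Matrix filter).** *There is a matrix $X$ such that*
$$\|(I-X)A^{1/2}\|^2+t^{-1}\operatorname{tr}(XQX^\top)\le\rho,\qquad XQX^\top\preceq Q .$$

The filter is generally not symmetric. It can use the gradient in one direction to cancel correlated noise in another.

Let $\Pi$ be the spectral projection of $S$ onto $(\tau,\infty)$. Clip the loud part of the covariate by setting

$$\phi(z)=X(I-\Pi)z+X\Pi z\,\mathbf 1\{\|X\Pi z\|^2\le L\|X\Pi\|_F^2\},\qquad L=8\psi(1+\sigma^2/\rho).$$

Given $\theta_0$ and $m$ fresh samples, the filtered step is

$$\theta_1=X\theta_0+\frac1m\sum_{j=1}^m\phi(z_j)\big(y_j-\langle z_j,\theta_0\rangle\big). \tag{3.2}$$

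**Proposition 3.4 (One filtered step).** *For every distribution in $\mathcal P$ and every $\theta_0$,*
$$\mathbb E\|\theta_1-\theta\|^2\le7\rho+\tfrac12\min\{1,\rho/s\}\,\|\theta_0-\theta\|^2 .$$

## 4 MAIN RESULTS

### 4.1 The minimax risk

**Theorem 4.1 (Minimax risk under directional noise).** *For all $H,\Sigma,\sigma,A$ and all integers $1\le J\le n$,*

$$2^{-13}\rho^+_{\bar n}\ \le\ \mathfrak R_n(\mathcal P)\ \le\ 14\,\rho^+_{n/(32\psi J)}+2^{-J}a_1,\qquad \bar n=2^{18}n\lceil\log_2(8n)\rceil .$$

*The upper bound is obtained from $J$ filtered steps, which use each sample at most once. The lower bound uses a single covariate law, which the estimator may know.*

*If $a_1\le\Lambda s$ for some $\Lambda\ge1$, then $\mathfrak R_n(\mathcal P)\asymp\rho_n^+$, with constants depending on $\psi$ and $\Lambda$.*

*Remark 4.2 (Comparison with SGD).* Taking $J$ of order $\log n$ makes the last term smaller than $a_1$ times any fixed power of $1/n$. The theorem then changes the effective covariance of SGD in three ways:

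- The feedback level $\eta\operatorname{tr}(\Sigma)$ is replaced by the risk $\rho$.
- Relative noise above $\sigma^4/\rho$ is capped.
- Off-diagonal entries of $\Sigma$ matter, whereas spectral readouts use only its diagonal.

The feedback term cannot be dropped from the program.

**Proposition 4.3 (An exponent set by feedback).** *Let $0<\kappa<b$ and $\sigma=1$. Let $A$ and $S$ be block diagonal, with $2\times2$ blocks*
$$A_i=\operatorname{diag}(i^{-b},0),\qquad S_i=v_iv_i^\top,\qquad v_i=(1,i^{-\kappa/2})^\top .$$
*For $d$ large enough in terms of $n$, $\mathfrak R_n(\mathcal P)$ equals $n^{-b/(1+\kappa)}$ up to powers of $\log n$ and constants depending on $b,\kappa,\psi$.*

Without feedback, the program for this example has value zero, because all label noise can be cancelled. The noiseless risk is of order $n^{-b}$. The true risk is polynomially larger than both, although $\Sigma\preceq2H$.

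### 4.2 Commuting noise and power-law spectra

When $A$ and $S$ are diagonal in a common basis, we obtain an explicit formula without logarithms. Define

$$\mathcal D_n=\inf_{0\le k\le d,\ \tau\ge\sigma^2}\Big\{a_{k+1}+\frac1n\sum_{i\le k}\min(S_{ii},\tau)+\frac{\sigma^4}{\tau}\Big\}.$$

**Theorem 4.4 (Capped spectral formula).** *If $A$ and $S$ are diagonal in a common basis, then*
$$\nu_{2n}+\mathcal D_n\ \lesssim\ \mathfrak R_n(\mathcal P)\ \lesssim\ \nu_{cn}+\mathcal D_n .$$
*The upper bound remains valid if the matrix noise constraint is weakened to $\mathbb E[\varepsilon^2z_i^2]\le S_{ii}$ for all $i$.*

Call a method *spectral* if its queries $w_0=0,w_1,\dots,w_{n-1}$ and its output $w_n$ have the form

$$w_t=\sum_{r<t}c_{t,r}\,x_r\big(y_r-\langle x_r,w_r\rangle\big)$$

with deterministic scalars $c_{t,r}$. This includes SGD and heavy-ball with any schedule and any linear readout.

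**Proposition 4.5 (Spectral methods pay the uncapped noise).** *Let $A$ and $H$ be diagonal in a common basis, and let $\Sigma$ be arbitrary. Every spectral method has worst-case risk at least*
$$\frac14\min_k\Big\{a_{k+1}+\frac1n\sum_{i\le k}S_{ii}\Big\}.$$
*This holds over $\mathcal P$ and over both subclasses defined in Section 5.*

Now let $\lambda_i=i^{-p}$, $\Sigma=\operatorname{diag}(i^{-q})$, $a_i=i^{-b}$ with $b>0$, and $\sigma=1$. Put $\gamma=p-q\ne-1$ and take $d$ large enough in terms of $n$. With constants also depending on $b$ and $\gamma$, Theorem 4.4 gives

$$\mathfrak R_n(\mathcal P)\asymp n^{-\max\{\alpha_0,\ b/(2b+1)\}},\qquad \alpha_0=\min\Big\{b,\ \frac b{b+(1+\gamma)_+}\Big\}. \tag{4.1}$$

No spectral method has an exponent above $\alpha_0$, so all of them lose a polynomial factor when $q<p-b$. The fixed-stepsize exponent $(q-1)/p$ tends to zero as $q\downarrow1$. The minimax exponent never falls below $b/(2b+1)$.

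## 5 OVERLAPPING COVARIATES

### 5.1 Feedback changes sign

The lower comparison in Assumption 2.1 says that every two directions are sometimes active together. In the hard instance for Theorem 4.1, this happens only on rare samples. We now require it to happen with constant probability.

**Assumption 5.1 (Overlap).** For a fixed $\omega\in(0,1/4]$ and all unit vectors $u,v$,
$$\Pr(|z_u|\ge\omega,\ |z_v|\ge\omega)\ge\omega .$$

Gaussian covariates satisfy this condition, as does the mixture in Appendix G.1 of Anonymous (2027). Let $\mathcal P_\omega\subset\mathcal P$ be the resulting class. Constants in this section also depend on $\omega$.

**Theorem 5.2 (Minimax risk under overlap).** *For all $H,\Sigma,\sigma,A$ and $n$,*
$$\nu_{2n}+\rho_n^-\ \lesssim\ \mathfrak R_n(\mathcal P_\omega)\ \lesssim\ \nu_{cn}+\rho_n^- .$$
*Moreover, for all $t>0$ and $K\ge1$,*
$$\tfrac13\min\{s,\rho_t^+\}\le\rho_t^-\le\min\{s,\rho_t^+\},\qquad \rho^-_{t/K}\le K\rho_t^- . \tag{5.1}$$

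*Remark 5.3 (Feedback as information).* An error of squared size $\rho$ creates gradient variance of order $\rho$ in every direction. SGD treats this variance as noise. In a direction whose label noise is much smaller than $\rho$, however, it exposes the error. In particular, if $\Sigma$ has a single null direction, the noiseless rate is attainable however loud the other directions are.

### 5.2 Conditionally centered noise

Let $\mathcal P_\omega^0\subset\mathcal P_\omega$ contain the distributions with $\mathbb E[\varepsilon\mid x]=0$.

**Theorem 5.4 (Only the quietest level matters).** *Let $h_n=\min_k\{a_{k+1}+sk/n\}$. Then*
$$\nu_{2n}+h_n\ \lesssim\ \mathfrak R_n(\mathcal P^0_\omega)\ \lesssim\ \nu_{cn}+h_n .$$

Under overlap, the rest of the noise profile thus affects the minimax risk only through misspecification. Table 1 collects the power-law exponents.

Table 1: Minimax exponents in the model of Eq. (4.1). Spectral methods cannot exceed $\alpha_0$ in any column.

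| Noise profile | $\mathcal P$ | $\mathcal P_\omega$ | $\mathcal P^0_\omega$ |
|---|---|---|---|
| $q<p-b$ | $b/(2b+1)$ | $b/(2b+1)$ | $b/(b+1)$ |
| $p-b\le q\le p$ | $\alpha_0$ | $\alpha_0$ | $b/(b+1)$ |
| $q>p$ | $\alpha_0$ | $b$ | $b$ |

## 6 CONCLUSION

One matrix program describes the statistical difficulty of least squares with directional noise. It contains the feedback operator found in the analysis of SGD, evaluated at the final error. Under fourth-moment comparisons this operator adds to the label noise for every estimator. Under overlap it is subtracted. In both cases, reaching the minimax risk can require clipping, noise cancellation or sample selection, which no choice of stepsizes, momentum and averaging weights provides.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $z,\theta,S$ | Whitened covariate, target and noise bound |
| $A,a_i,\Pi_k$ | Source matrix, its eigenvalues and leading projections |
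| $\nu_t,s$ | Noiseless risk scale and quietest noise level |
| $\rho_t^\pm$ | Values of the programs (3.1) |
| $\mathrm N(0,G)$ | Centered Gaussian law with covariance $G$ |

## B RELATED WORK

**Stochastic gradient methods.** Zou et al. (2021) and Zhao et al. (2026) give sharp bounds for averaged SGD under bounded relative noise. Anonymous (2027) removes that condition and isolates the feedback term studied here. Frostig et al. (2015), Jain et al. (2018) and Jiang & Pananjady (2026) attain order $\operatorname{tr}(H^{-1}\Sigma)/n$ after a burn-in, and Duchi & Ruan (2021) prove local asymptotic lower bounds. Our bounds hold at every sample size, including $n\ll d$.

**Minimax estimation over ellipsoids.** The Gaussian theory is due to Pinsker (1980), Donoho et al. (1990) and, for non-commuting data, Juditsky & Nemirovski (2018). Lemma 3.3 is the standard duality between linear filters and least favorable priors. Mourtada (2022) and Pathak et al. (2024) treat random designs with a scalar noise level. To our knowledge, the minimax risk under a matrix bound on $\mathbb E[\varepsilon^2xx^\top]$ has not been characterized before.

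**Heavy tails and residual correction.** Under our assumptions $\varepsilon z_v$ has a bounded moment of order $4/3$. The rate $\sqrt{d/n}$ in Remark 3.2 agrees with the squared error for mean estimation under that moment (Cherapanamjeri et al., 2022), where rare large values also drive the lower bound. Tajdini et al. (2026) study regression with infinite noise variance. Downweighting by leverage is classical (Krasker & Welsch, 1982). Repeated correction on fresh samples appears in Krieg (2019). Lemma C.1 uses the small-ball method of Koltchinskii & Mendelson (2015).

## C UPPER BOUNDS

### C.1 Proof of Lemma 3.3

On the compact convex set $\{\Theta\succeq0:\operatorname{tr}(A^{-1}\Theta)\le1\}$, consider the trace of

$$P(X,\Theta)=(I-X)\Theta(I-X)^\top+XQ'X^\top,\qquad Q'=Q/t\succ0 .$$

This trace is affine in $\Theta$, and strictly convex and uniformly coercive in $X$. It therefore has a saddle point $(X,\Theta)$, at which $X=\Theta(\Theta+Q')^{-1}$ and

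$$P=\Theta-\Theta(\Theta+Q')^{-1}\Theta=Q'-Q'(\Theta+Q')^{-1}Q' .$$

Hence $P\preceq\Theta$ and $XQX^\top\preceq tP\preceq Q$. Maximizing over $\Theta$ shows that $\operatorname{tr}P$ equals the left side of the first claim.

Suppose $\operatorname{tr}P\ge\rho$, and scale $P$ down to trace $\rho$. Then $T_t^+(P)\preceq S\wedge\tau$, so $P$ satisfies (3.1). This contradicts $\rho>\rho_t^+$. ∎

### C.2 Proof of Proposition 3.4

Put $e=\theta_0-\theta$, $r=\varepsilon-z_e$ and $\varrho=\min\{1,\rho/s\}$. Let $B$ be the event on which clipping occurs. We first record three bounds.

- Since $(\tau+\rho)X\Pi X^\top\preceq XQX^\top\preceq Q\preceq(\tau+\rho)I$, we have $\|X\Pi\|\le1$.
- Since $\tau+\rho\ge2\sigma^2$, we have $\lambda_{\min}(Q)\ge\max\{\rho,s\}$. Thus $\|X\|_F^2\le t\varrho$.
- By (2.1) and Markov's inequality, $\Pr(B)\le\psi/L^2$. Thus $\mathbb E[z_v^2\mathbf 1_B]\le\psi/L$ for unit $v$.

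*Bias.* We have $\mathbb E[zr]=-e$ and $\mathbb Er^2\le\sigma^2+\|e\|^2$. Therefore

$$\mathbb E\theta_1-\theta=-(I-X)\theta-X\Pi\,\mathbb E[zr\mathbf 1_B].$$

By Cauchy–Schwarz,

$$\|\mathbb E\theta_1-\theta\|^2\le2\rho+\frac{2\psi}L(\sigma^2+\|e\|^2)\le\frac94\rho+\frac\varrho4\|e\|^2 .$$

*Variance.* Since $L\sigma^2=8\psi(\sigma^2+\tau)\le16\psi(\tau+\rho)$,

$$\mathbb E[\varepsilon^2\|\phi(z)\|^2]\le2\operatorname{tr}\big(X(I-\Pi)SX^\top\big)+2L\sigma^2\|X\Pi\|_F^2\le32\psi\operatorname{tr}(XQX^\top)\le32\psi t\rho .$$

By (2.1), $\mathbb E[z_e^2\|\phi(z)\|^2]\le2\psi\|X\|_F^2\|e\|^2$. The total variance of $\theta_1$ is thus at most

$$\frac{64\psi t\rho+4\psi t\varrho\|e\|^2}m=4\rho+\frac\varrho4\|e\|^2 .$$

Adding the two bounds proves the claim. ∎

### C.3 Proof of Eq. (5.1)

If $P$ is feasible for $\rho_t^-$, it is feasible for $\rho_t^+$. It also has $\operatorname{tr}P\le\lambda_{\min}(S)$ and $(\operatorname{tr}P)^2\le\sigma^4$. This gives the upper bound.

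Conversely, let $P$ be feasible for $\rho_t^+$ with trace $\rho\le s$. Then

$$T_t^-(P/3)=\tfrac13\big(T_t^+(P)+2\rho I\big)\preceq S,\qquad \tfrac\rho3T_t^-(P/3)\preceq\tfrac19(\sigma^4+2\rho^2)I\preceq\sigma^4I .$$

Finally, if $P$ is feasible for $\rho^-_{t/K}$, then $P/K$ is feasible for $\rho_t^-$. ∎

### C.4 Least squares on selected samples

**Lemma C.1.** *Let $E\subset\mathbb R^d$ satisfy $\Pr(z\in E,\ |z_v|\ge\mu)\ge\mu$ for all unit $v$. Put $\tilde\varepsilon=y-\langle z,\Pi_k\theta\rangle$ and $\xi=\mathbf 1_E\,\tilde\varepsilon\,\Pi_kz$. Fit least squares over the range of $\Pi_k$ using the samples in $E$, and project the result onto the ball of radius $\sqrt{a_1}$. If $k\le cn$, then*

$$\mathbb E\|\hat\theta-\theta\|^2\lesssim a_{k+1}+a_1e^{-cn}+\min\Big\{\mathbb E[\mathbf 1_E\tilde\varepsilon^2],\ \|\mathbb E\xi\|^2+\frac{\mathbb E\|\xi\|^2}n\Big\},$$

*with constants depending only on $\mu$.*

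*Proof.* The case $k=0$ is immediate. Otherwise, the sets $\{z\in E:|z_v|\ge\mu\}$ with $v$ in the range of $\Pi_k$ have VC dimension $O(k)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{k/n})$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, with probability at least $1-e^{-cn}$ all frequencies with $\|v\|=1$ are at least $\mu/2$. On this event,

$$\hat G=\frac1n\sum_j\mathbf 1_E(z_j)\,\Pi_kz_jz_j^\top\Pi_k\succeq\frac{\mu^3}2\Pi_k .$$

Let $\Delta$ be the least-squares solution minus $\Pi_k\theta$. The normal equations give $\hat G\Delta=\frac1n\sum_j\xi_j$. They also give $\langle\Delta,\hat G\Delta\rangle\le\frac1n\sum_j\mathbf 1_E(z_j)\tilde\varepsilon_j^2$. These yield the two terms of the minimum.

The remaining error is $\|(I-\Pi_k)\theta\|^2\le a_{k+1}$. The projection does not increase the error, and it bounds the loss by $4a_1$ off the good event. ∎

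Below, a desired $k>cn$ is replaced by $\lfloor cn\rfloor$, at the cost of $\nu_{cn}$.

### C.5 Proofs of the upper bounds

**Theorem 4.1.** Start from zero and apply Proposition 3.4 $J$ times, with $m=\lfloor n/J\rfloor\ge n/(2J)$. The risk is at most $14\rho+2^{-J}a_1$. Now let $\rho\downarrow\rho_t^+$.

If $a_1\le\Lambda s$, one step with $m=n$ gives $(7+\Lambda/2)\rho^+_{n/(16\psi)}$. In this case (5.1) gives $\rho_t^+\asymp\rho_t^-$ for all $t$, and hence $\rho^+_{n/(16\psi)}\lesssim\rho_n^+$.

**Theorem 4.4.** Fix $k\le cn$ and $\tau\ge\sigma^2$. Let

$$\mathcal I=\{i\le k:S_{ii}>\tau\},\qquad L=\frac{3\psi\tau}{\sigma^2},\qquad E=\Big\{\sum_{i\in\mathcal I}z_i^2\le L|\mathcal I|\Big\}.$$

Then $\Pr(E^c)\le\psi/L^2\le1/(9\psi)$. The Paley–Zygmund inequality gives $\Pr(z_v^2\ge1/2)\ge1/(4\psi)$, so Lemma C.1 applies with $\mu=1/(8\psi)$.

Since $\mathbb E[\tilde\varepsilon\,\Pi_kz]=0$, the bias argument of Section C.2 gives $\|\mathbb E\xi\|^2\le(\sigma^2+a_{k+1})\psi/L$. Splitting the coordinates according to $\mathcal I$ gives

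$$\mathbb E\|\xi\|^2\le6\psi\sum_{i\le k}\min(S_{ii},\tau)+2\psi ka_{k+1}.$$

Substitute these bounds into the lemma and optimize. Only diagonal noise bounds were used.

**Theorem 5.2.** If $s=\sigma^2$, take $E=\mathbb R^d$. Otherwise take $E=\{|z_u|\ge\omega\}$, where $u$ is a unit eigenvector for $\lambda_{\min}(S)$. In both cases,

$$\mathbb E[\mathbf 1_E\tilde\varepsilon^2]\le2s/\omega^2+2a_{k+1}. \tag{C.1}$$

By overlap, Lemma C.1 applies with $\mu=\omega$. Half of the sample thus gives a pilot with risk $\lesssim s+\nu_{cn}$. A filtered step on the other half has risk

$$\lesssim\rho_t^++\min\{1,\rho_t^+/s\}(s+\nu_{cn})\lesssim\rho_t^++\nu_{cn},\qquad t\asymp n .$$

Use the pilot if $s\le\rho_t^+$, and the corrected estimate otherwise. Then apply (5.1). For $n=1$ the zero estimator suffices.

**Theorem 5.4.** Intersect the preceding set $E$ with $\{\|\Pi_kz\|^2\le2k/\omega\}$. By Markov's inequality, Lemma C.1 applies with $\mu=\omega/2$. Conditional centering removes $\varepsilon$ from $\mathbb E\xi$, so $\|\mathbb E\xi\|^2\le a_{k+1}$. By (C.1), $\mathbb E\|\xi\|^2\lesssim k(s+a_{k+1})$. Optimize over $k$. ∎

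## D LOWER BOUNDS

We work in whitened coordinates throughout.

### D.1 Three standard facts

First, for any real estimator $\hat u$ and any two laws with total variation distance $\mathrm{TV}$,

$$\tfrac12\mathbb E_+(\hat u-u)^2+\tfrac12\mathbb E_-(\hat u+u)^2\ge u^2(1-\mathrm{TV}),\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}. \tag{D.1}$$

Summing over orthogonal directions is Assouad's method (Tsybakov, 2009).

Second, suppose a prior on the sphere of radius $R$ has Bayes risk at least $\mathsf B$. Suppose also that its distributions belong to the class except with probability $\mathsf p$. Projecting an estimator onto the ball of radius $R$ shows that

$$\mathfrak R_n\ge\mathsf B-4\mathsf pR^2 . \tag{D.2}$$

Third, suppose the law of $z$ has a component $\mathrm N(0,G)$ of weight $\pi$. Keeping only the variance within this component, as in Appendix G.1 of Anonymous (2027), gives

$$\mathcal N(C)\succeq\pi\big(GCG+\operatorname{tr}(GC)G\big)\succeq\pi\lambda_{\min}(G)^2\operatorname{tr}(C)I . \tag{D.3}$$

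### D.2 The noiseless term

Let $z=0$ with probability $1/2$ and $z\sim\mathrm N(0,2I)$ otherwise, and let $y=z_\theta$. For admissible $\theta$, this distribution belongs to $\mathcal P_\omega^0$.

With probability $2^{-n}$ all covariates vanish, so the risk is at least $2^{-n}a_1$.

Next, if $a_{2n}>0$, draw $\theta$ uniformly from the sphere of radius $\sqrt{a_{2n}}$ in the range of $\Pi_{2n}$. Given the covariates, that range contains $n$ orthonormal vectors orthogonal to all of them. Reflecting $\theta$ along any one of these vectors leaves the data unchanged. By (D.1), the risk is at least $a_{2n}/2$. All three classes therefore have risk $\gtrsim\nu_{2n}$.

### D.3 A family with prescribed information

**Lemma D.1.** *Let $\rho>0$ and let $T\succeq\rho I$ act on $\mathbb R^k$. There are laws $\mathbb Q_\vartheta$ for $(z,y)$, indexed by $\|\vartheta\|\le\sqrt\rho/32$, with the following properties.*

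1. *The covariate law is isotropic and independent of $\vartheta$. It satisfies Assumptions 2.1 and 5.1 with $\psi=8$, $\beta=1/6$ and $\omega=1/4$.*
2. *The population minimizer is $\vartheta$. Its residual satisfies $\mathbb E[\varepsilon^2zz^\top]\preceq T/4$ and $\mathbb E\varepsilon^2\le\sqrt{\rho\|T\|}/16$.*
3. $\mathrm{KL}(\mathbb Q_\vartheta\|\mathbb Q_{\vartheta'})\le2^{10}\|\vartheta-\vartheta'\|^2_{T^{-1}}$.

*Proof.* For a standard Gaussian $g$ and $\|v\|\le1/4$, put

$$h_v(g)=\tfrac14e^{8\|v\|^2}\sin(4\langle g,v\rangle).$$

Then $|h_v|\le1/2$, and Gaussian integration by parts gives $\mathbb E[gh_v(g)]=v$. Differentiating in $v$ gives $\|h_v-h_{v'}\|_{L^2}\le2\sqrt e\,\|v-v'\|$. The divergence between random signs with means $h$ and $h'$ is at most $(h-h')^2/(1-h'^2)$. For the means $h_v(g)$ and $h_{v'}(g)$, its expectation is therefore at most $16\|v-v'\|^2$.

*Construction.* For each $j\ge0$ with $4^j\rho\le\|T\|$, let $E_j$ be the spectral projection of $T$ onto $[4^j\rho,4^{j+1}\rho)$. Put $\pi_j=4^{-j-1}$ and $v_j=8E_j\vartheta/\sqrt\rho$. With probability $\pi_j$, draw

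$$z=\pi_j^{-1/4}E_jg,\qquad y=\tfrac18\sqrt\rho\,\pi_j^{-3/4}\chi,$$

where $\chi$ is a sign with conditional mean $h_{v_j}(g)$. With the remaining probability $\pi_*\ge2/3$, set $y=0$ and draw $z\sim\mathrm N(0,G)$, where

$$G=\pi_*^{-1}\Big(I-\sum_j\sqrt{\pi_j}\,E_j\Big)\succeq\tfrac12I .$$

*Property 1.* The covariance of $z$ is $I$. For unit $v$,
$$\mathbb Ez_v^4\le3/\pi_*+3\sum_j\|E_jv\|^4\le8 .$$
The lower comparison follows from (D.3). In the component $\mathrm N(0,G)$, we have $\Pr(|z_v|<1/4)<0.29$. A union bound gives overlap, since $\frac23(1-0.58)>\frac14$.

*Property 2.* Direct calculation gives $\mathbb E[zy]=\sum_j\sqrt\rho\,v_j/8=\vartheta$ and

$$\mathbb E[y^2zz^\top]=\sum_j\frac{4^j\rho}{16}E_j\preceq\frac T{16},\qquad \mathbb Ey^2=\frac\rho{32}\sum_j2^j\le\frac{\sqrt{\rho\|T\|}}{16}.$$

Hence $\mathbb E[\varepsilon^2zz^\top]\preceq T/8+16\|\vartheta\|^2I\preceq T/4$. Also $\mathbb E\varepsilon^2\le\mathbb Ey^2$.

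*Property 3.* Revealing the mixture component can only increase the divergence. It is thus at most

$$\sum_j16\pi_j\|v_j-v_j'\|^2=\sum_j\frac{2^{10}\|E_j(\vartheta-\vartheta')\|^2}{4^{j+1}\rho}\le2^{10}\|\vartheta-\vartheta'\|_{T^{-1}}^2 .\qquad∎$$

### D.4 Lower bound in Theorem 5.2

Let $P$ be feasible for $\rho_n^-$, with trace $\rho>0$. Apply Lemma D.1 to $T=nP+\rho I$. By (3.1), both noise constraints hold.

Write $P=\sum_l\varphi_l\varphi_l^\top$ with orthogonal vectors $\varphi_l$. Use the prior $\theta=2^{-7}\sum_l\chi_l\varphi_l$, with independent uniform signs $\chi_l$. It lies on the sphere with $R^2=2^{-14}\rho$.

Since $n\varphi_l\varphi_l^\top\preceq T$, we have $n\|\varphi_l\|_{T^{-1}}^2\le1$. Flipping one sign thus gives an $n$-sample divergence of at most $1/4$, so $\mathrm{TV}<0.36$. By (D.1), the Bayes risk is at least $R^2/2$.

Also $\mathbb E\|\theta\|^2_{A^{-1}}\le2^{-14}$, so the source constraint fails with probability at most $2^{-14}$. By (D.2),

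$$\mathfrak R_n(\mathcal P)\ge\mathfrak R_n(\mathcal P_\omega)\ge2^{-16}\rho_n^- .$$

Together with (5.1), this also proves the lower bound in the last assertion of Theorem 4.1. ∎

### D.5 A tilted embedding

To obtain the positive feedback term, the target must vary in a subspace that is slightly tilted away from the available noise. We hide the tilt by correcting the covariance with rare noiseless samples.

**Lemma D.2.** *Let $0<\delta\le1/40$. Let $V,W\in\mathbb R^{d\times k}$ satisfy $V^\top V=V^\top W=I$ and $\|W-V\|\le2\delta$. The family of Lemma D.1 can be embedded in $\mathbb R^d$ with an isotropic covariate law that is independent of $\vartheta$ and satisfies Assumption 2.1. The minimizer is $\theta=V\vartheta$, and*

$$\mathbb E[\varepsilon^2zz^\top]\preceq\tfrac12WTW^\top,\qquad \mathbb E\varepsilon^2\le\sqrt{\rho\|T\|}/16 .$$

*Each sample is a fixed function of a draw from $\mathbb Q_\vartheta$, or is independent of $\vartheta$, or is a noiseless linear measurement. The last case has probability $81\delta^2$.*

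*Proof.* Put $D=W-V$. Since $V^\top D=0$,
$$\|WW^\top-VV^\top\|\le\|D\|+\|D\|^2\le3\delta .$$
Consequently, the matrix

$$\Delta=I-(1-6\delta)\big(WW^\top+I-VV^\top\big)$$

satisfies $3\delta I\preceq\Delta\preceq9\delta I$. Set $\pi=81\delta^2$ and $\varsigma^2=2(1-6\delta)/(1-\pi)\le2$. Draw one of three types of sample.

1. With probability $(1-\pi)/2$, draw $(z',y')\sim\mathbb Q_\vartheta$ and output $(\varsigma Wz',\varsigma y')$.
2. With probability $(1-\pi)/2$, output $(\varsigma(I-VV^\top)g,\,0)$, with $g$ standard Gaussian.
3. With probability $\pi$, draw $z\sim\mathrm N(0,\Delta/\pi)$ and output $(z,\langle z,V\vartheta\rangle)$.

The covariance is $I$ by the definition of $\Delta$. For unit $v$,

$$\mathbb Ez_v^4\le\frac{2(1-6\delta)^2}{1-\pi}\Big(8\|W^\top v\|^4+3\|(I-VV^\top)v\|^4\Big)+3\le\frac{16}{1-\pi}+3\le20 .$$

The middle step uses $\Delta\succeq0$. Applying (D.3) to type 3 gives the lower comparison with $\beta=1/9$.

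At $\theta=V\vartheta$, the residual vanishes for types 2 and 3. For type 1 it equals $\varsigma(y'-\langle z',\vartheta\rangle)$, because $W^\top V=I$. The normal equation and both noise bounds now follow from Lemma D.1. ∎

### D.6 Lower bound in Theorem 4.1

Let $K=\lceil\log_2(8n)\rceil$ and $t=2^{18}nK$. Let $P$ be feasible for $\rho_t^+$, with trace $\rho>0$. By Section D.2, we may assume $a_{2n}<\rho/4$.

**Step 1: Select one scale.** Let $P_0$ be the spectral part of $P$ with eigenvalues at most $2^{-K}\rho$. Splitting its trace along $\Pi_{2n}$ gives
$$\operatorname{tr}P_0\le2n\|P_0\|+a_{2n}<\rho/2 .$$

For $1\le j\le K$, let $P_j$ be $2^{-j}\rho$ times the spectral projection of $P$ onto $(2^{-j}\rho,2^{1-j}\rho]$. Then $\sum_{j\ge1}P_j\preceq P$ and $\sum_{j\ge1}\operatorname{tr}P_j\ge\rho/4$.

The numbers $m_j=\operatorname{tr}(A^{-1}P_j)+1/K$ sum to at most $2$. Hence $\operatorname{tr}P_j\ge\rho m_j/8$ for some $j$. Let $V$ have $k$ orthonormal columns spanning the range of this $P_j$. Then $k\le2^K\le16n$, and

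$$P':=\frac\rho{8k}VV^\top\preceq\frac{P_j}{m_j}\preceq KP,\qquad \operatorname{tr}(A^{-1}P')\le1 . \tag{D.4}$$

Put $\delta^2=k/(2^{15}n)\le2^{-11}$ and $\ell=\rho/\delta^2$. Then $\ell VV^\top=tP'/K\preceq tP$, so (3.1) gives

$$\ell VV^\top\preceq S+\rho I,\qquad \rho(\ell-\rho)\le\sigma^4 . \tag{D.5}$$

Since $\ell\ge2\rho$, we have $\rho\ell\le2\sigma^4$.

**Step 2: Tilt toward the noise.** Define $V'=S(S+\rho I)^{-1}V$. Conjugating the first inequality in (D.5) gives

$$\ell V'V'^\top\preceq S,\qquad (V-V')(V-V')^\top\preceq\frac{\rho^2}\ell(S+\rho I)^{-1}\preceq\delta^2I .$$

Thus $V^\top V'$ is invertible, and its inverse has norm at most $(1-\delta)^{-1}$. Set $W=V'(V^\top V')^{-1}$. Then $V^\top W=I$ and

$$W-V=(I-VV^\top)(V'-V)(V^\top V')^{-1}.$$

It follows that $\|W-V\|\le2\delta$ and $\ell WW^\top\preceq(1-\delta)^{-2}S\preceq2S$.

Apply Lemma D.2 with $T=\ell I$. The resulting distributions satisfy Assumption 2.1 and both noise constraints.

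**Step 3: Bound the Bayes risk.** Draw $\vartheta$ uniformly from the sphere of radius $R=\sqrt\rho/32$ in $\mathbb R^k$. Reveal the sample types. Condition on the types and on the covariates of type 3, all of which are independent of $\vartheta$.

Choose an orthonormal basis $(f_l)$ of the subspace orthogonal to $V^\top z$ for every covariate $z$ of type 3. The expected number of such covariates is $81n\delta^2\le k/2$. The expected size of the basis is therefore at least $k/2$.

Put $\vartheta_l=\langle\vartheta,f_l\rangle$. Reflection along $f_l$ preserves the prior and all labels of types 2 and 3. By Lemma D.1, it changes the conditional law of the data by

$$\mathrm{TV}\le|\vartheta_l|\sqrt{2^{11}n/\ell}=\frac{|\vartheta_l|\sqrt k}{128R}.$$

On the sphere, $\mathbb E\vartheta_l^2=R^2/k$ and $\mathbb E|\vartheta_l|^3\le\sqrt3R^3/k^{3/2}$. By (D.1), each direction $Vf_l$ contributes at least

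$$\frac{R^2}k\Big(1-\frac{\sqrt3}{128}\Big)\ge\frac{R^2}{2k}$$

to the conditional Bayes risk. The total Bayes risk is thus at least $R^2/4$.

Finally, (D.4) gives $\mathbb E\|V\vartheta\|^2_{A^{-1}}\le8R^2/\rho=1/128$. By Markov's inequality and (D.2),
$$\mathfrak R_n(\mathcal P)\ge R^2/4-R^2/32\ge2^{-13}\rho .\qquad∎$$

### D.7 Lower bounds in Theorems 4.4 and 5.4

**Theorem 4.4.** Put $\rho=\mathcal D_n/8$. By Section D.2, we may assume $\rho>a_{2n}$. Then $k=\#\{i:a_i\ge\rho\}<2n$.

If $\rho\ge\sigma^2/2$, the choice $\tau=\sigma^2$ gives $\mathcal D_n\le\rho+3\sigma^2\le7\rho$, a contradiction. Hence $\tau=\sigma^4/\rho$ is admissible and $\tau\ge4\rho$. The definition of $\mathcal D_n$ now gives

$$\frac1n\sum_{i\le k}\min(S_{ii},\tau)\ge6\rho .$$

Indices with $S_{ii}<2\rho$ contribute at most $4\rho$. On the remaining indices we can therefore choose a diagonal $P$ with trace $\rho$ and $nP_{ii}\le\frac12\min(S_{ii},\tau)$. On the span of these indices,
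$$T=nP+\rho I\preceq S\wedge\tau,\qquad \operatorname{tr}(A^{-1}P)\le1 .$$

Embed this span by Lemma D.2, with $W=V$ and with $\delta$ so small that $81n\delta^2\le0.1$. Samples of type 3 add at most $0.1$ to each total variation distance in Section D.4. These distances remain below $1/2$, so that proof gives $\mathfrak R_n(\mathcal P)\ge2^{-16}\rho$.

**Theorem 5.4.** Assume $h_n>0$, and let $k$ be the largest index with $a_k\ge h_n/2$. Then $sk/n\ge h_n/2$. Use standard Gaussian covariates and independent Gaussian noise of variance $s$. Take $\theta_i=\pm\sqrt{h_n/(8k)}$ for $i\le k$, and $\theta_i=0$ otherwise.

All these distributions belong to $\mathcal P^0_\omega$. Neighboring vertices have $n$-sample divergence $nh_n/(4ks)\le1/2$. By (D.1), the risk is at least $h_n/16$. ∎

## E EXAMPLES AND POWER-LAW EXPONENTS

### E.1 Proof of Proposition 4.3

A feasible $P$ is supported on the first coordinates of the blocks. Write $P_{ii}$ for its diagonal entries there, and put $\rho=\operatorname{tr}P$.

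Testing $tP\preceq S+\rho I$ against $(1,-i^{\kappa/2})$ in block $i$ gives $tP_{ii}\le2\rho i^\kappa$. Hence, for every $k$,

$$\rho\le\frac{2\rho k^{1+\kappa}}t+(k+1)^{-b}.$$

Taking $k=\lfloor(t/4)^{1/(1+\kappa)}\rfloor$ gives $\rho_t^+\lesssim t^{-b/(1+\kappa)}$. Without feedback, the same test forces $P=0$.

Conversely, take $k=\lceil(2t)^{1/(1+\kappa)}\rceil$ and $\rho=(2k)^{-b}$. Let $P$ be diagonal, with $P_{ii}=\rho/k$ for $k<i\le2k$ and zero otherwise. The source constraint holds. For these $i$ we have $\rho\le i^{-\kappa}$, so the Schur complement of $S_i+\rho I$ in its first coordinate satisfies

$$\rho+\frac\rho{i^{-\kappa}+\rho}\ge\frac{\rho k^\kappa}2\ge tP_{ii}.$$

Also $\rho t\|P\|\le\rho^2k^\kappa\le1$. Thus $P$ is feasible and $\rho_t^+\asymp t^{-b/(1+\kappa)}$. Apply Theorem 4.1 with $J=\lceil b\log_2n\rceil$, for large $n$. ∎

### E.2 Proof of Proposition 4.5

We may assume $S\ne0$. With probability $\pi$, draw

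$$z\sim\mathrm N\big(0,\pi^{-1/2}S/\|S\|\big),\qquad \varepsilon=\pm\pi^{-1/4}\|S\|^{1/2},$$

with an independent uniform sign. Otherwise set $\varepsilon=0$ and draw $z$ from the centered Gaussian that makes the total covariance $I$. Then $\mathbb E[\varepsilon^2zz^\top]=S$ and $\mathbb E\varepsilon^2=\sqrt\pi\|S\|$. For small $\pi$, the calculations in Lemma D.1 show that this distribution belongs to $\mathcal P_\omega^0$.

As in the readout identity of Anonymous (2027), write
$$x_r(y_r-\langle x_r,w_r\rangle)=H(w^*-w_r)+\xi_r .$$
The $\xi_r$ are martingale differences with conditional covariance at least $\Sigma$. Induction gives $w_n=\sum_{r<n}K_r(H)(Hw^*+\xi_r)$ for deterministic polynomials $K_r$.

Put $f_i=\sum_r\lambda_iK_r(\lambda_i)$. Then $\mathbb E\hat\theta_i=f_i\theta_i$, and Cauchy–Schwarz gives $\operatorname{Var}(\hat\theta_i)\ge S_{ii}f_i^2/n$.

Let $k+1$ be the first index with $f_{k+1}<1/2$, and take $\theta=\sqrt{a_{k+1}}\,e_{k+1}$. Adding its squared bias to the first $k$ variances proves the bound. If there is no such index, take $k=d$ and $\theta=0$. ∎

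### E.3 Derivation of Eq. (4.1) and Table 1

Here $S_{ii}=i^\gamma$ and $\nu_{cn}\asymp\nu_{2n}\asymp n^{-b}$.

If $\gamma\le0$, the cap is inactive and $\sum_{i\le k}S_{ii}\asymp k^{(1+\gamma)_+}$. Balancing gives the exponent $\alpha_0$.

If $\gamma>0$, then $\sum_{i\le k}\min(i^\gamma,\tau)\asymp k\min(k^\gamma,\tau)$. Optimizing over $\tau$ leaves

$$k^{-b}+\min\Big\{\frac{k^{1+\gamma}}n,\ \sqrt{\frac kn}+\frac kn\Big\}.$$

The two branches have exponents $b/(b+1+\gamma)$ and $b/(2b+1)$. This proves (4.1).

For $\gamma\ge0$ we have $s=a_1=1$. The last assertion of Theorem 4.1 and Theorem 5.2 then show that $\mathcal P$ and $\mathcal P_\omega$ have the same rate. Theorem 5.4 gives the exponent $b/(b+1)$.

For $\gamma<0$ we have $s=d^\gamma$. For large $d$, both $\rho_n^-$ and $h_n$ are $O(n^{-b})$, which gives the last row of the table.

## F LIMITATIONS AND FUTURE DIRECTIONS

Theorem 4.1 leaves logarithmic factors in the sample size. We remove them when $A$ and $S$ commute, when the quietest noise level is comparable to the signal, and under overlap. We do not know the constant-order answer for every non-commuting instance of $\mathcal P$.

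Our estimators use $H$, $\Sigma$, $\sigma$ and $A$. The theorems identify the benchmark for a method that must learn these parameters, but they do not show that adaptation is free. We also state the results in arbitrary finite dimension, rather than in Hilbert space.

The risks are worst-case expectations over covariate laws with the prescribed moments. The hard instances for Theorems 4.1, 4.4 and 5.2 and for Proposition 4.5 use rare large covariates, so a particular light-tailed design may be easier. Characterizing the risk for each fixed covariate law remains open.
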